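\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Unconditional and Instance-Optimal\\ Quasi-Monte Carlo Graph Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph random features (GRFs) estimate kernels on a graph from $m$ random walks per node. Reid, Choromanski and Weller showed that \emph{antithetic termination} of the walks lowers the variance for the $2$-regularised Laplacian kernel, provided the termination probability or the spectral radius is small enough. We remove both conditions, and allow general kernels and signed edge weights. We then construct \emph{cohort walks}, whose variance never exceeds that of antithetic termination and is always $o(1/m)$. For the Laplacian kernel in the usual parameter range it is $O(m^{-2}\log m)$, whereas antithetic termination, repelling walks and all couplings of walk lengths alone remain at order $1/m$. Finally, we determine how much any coupling can achieve for Laplacian kernels. A second scheme, \emph{balanced walks}, is optimal on each individual graph, up to a factor depending only on the regulariser, against competitors whose error is averaged over $m$ to $2m$ walkers. This holds against all couplings in the worst case over a class of kernels, and against all causal couplings for the $2$-regularised Laplacian kernel itself.
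\end{abstract}

\section{Introduction and related work}

Kernels on the nodes of a graph let learning algorithms exploit network structure \citep{smola}, but forming the kernel matrix generally takes time cubic in the number of nodes. In Euclidean space, the cost of kernel methods is often reduced with random features \citep{rahimi}. Their counterparts on graphs are the \emph{graph random features} (GRFs) of Choromanski \citep{grf}, later extended to general power series of a weighted adjacency matrix \citep{ggrf}. Each feature is a sparse vector built from $m$ random walks, and dot products of features are unbiased kernel estimates.

Unbiasedness constrains only the law of each individual walk, so the walks may be coupled to reduce variance. Three such quasi-Monte Carlo (QMC) schemes are closest to this paper.
\begin{itemize}
\item Reid, Choromanski and Weller \citep{qgrf} introduced \emph{antithetic termination}. Their main result, Theorem 3.2, states that it beats independent walks for $(I-U)^{-2}$ if the termination probability or the spectral radius of $U$ is sufficiently small. The thresholds are not specified.
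\item \emph{Repelling random walks} \citep{repel} couple directions. For kernels, the guarantee in \citep{repel} covers repulsion at the first step only, on trees and two-dimensional grids, as the regulariser tends to zero. The general case is posed there as an open problem.
\item \emph{$\sigma$-couplings} \citep{ot} pair walk lengths using a numerically optimised matching.
\end{itemize}

Faster-than-Monte-Carlo convergence is known in neighbouring settings, including array-RQMC \citep{array}, rotor walks \citep{rotor}, diffusion of indivisible tokens \citep{tokens} and randomly sparsified linear solvers \citep{rsri}. There are also refinements of GRFs that change the estimator or the law of the walks \citep{grfpp}. We keep both fixed and ask: \textbf{when does coupling the walks help, and by how much can it help on a given graph?}

We show that antithetic termination needs no smallness condition, and that a further coupling is always at least as good and converges at a faster rate. The same method settles the open problem of \citep{repel}. We then give an explicit expression that describes the best attainable error on every graph, up to constants. To our knowledge, no lower bound over all couplings was previously available for GRFs.

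\textbf{Sec.~\ref{sec:prelim}} recalls the estimator. \textbf{Sec.~\ref{sec:main}} defines the couplings, states the results and sketches the arguments. \textbf{Sec.~\ref{sec:examples}} gives two examples which show that the qualifications in the lower bound are needed. Complete proofs are in App.~\ref{app}.

\section{Graph kernels and GRFs}\label{sec:prelim}

\subsection{Graph random features (GRFs)}

Take a connected undirected graph with $N\ge2$ nodes and no loops. Let $U$ be a real symmetric matrix and $P$ a stochastic matrix, each nonzero exactly on the edges. Fix a termination probability $p\in(0,1)$ and put $q=1-p$.

A walk from node $i$ has a length $T$ with $\Pr(T\ge t)=q^t$. Given $T$, it visits nodes $X_0=i,X_1,\dots,X_T$ according to $P$. Its \emph{load} and its total deposit are
\[
L_t=\mathbb{I}(T\ge t)\prod_{s=1}^t\frac{U_{X_{s-1}X_s}}{qP_{X_{s-1}X_s}},
\qquad
\psi=\sum_{t=0}^T f(t)L_t\,e_{X_t}\in\mathbb{R}^N.
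\]
Here $e_x$ is a coordinate vector and $f$ is a real \emph{modulation function} \citep{ggrf}. We assume throughout that, for every starting node,
\begin{equation}\label{eq:A}
\sum_{t\ge0}|f(t)|\,(\E L_t^2)^{1/2}<\infty .
\end{equation}
The case treated in \citep{qgrf} is $f\equiv1$. There, Eq.~\ref{eq:A} says exactly that ordinary GRFs have finite second moments (App.~\ref{app:basic}).

A \emph{coupling} assigns to each node $i$ a joint law of $m$ walks from $i$, each with the marginal law above. Walks from different nodes are independent. The feature is $\phi(i)=\frac1m\sum_{k=1}^m\psi_k$. Its mean is $\mu_i=Me_i$, where $M=\sum_tf(t)U^t$, and we denote its covariance matrix by $C_i$. With $\phi'$ an independent copy of $\phi$,
\[
\widehat K_{ij}=\phi(i)^\top\phi'(j)
\]
is an unbiased estimator of $K_{ij}$, where $K=M^2$. As in \citep{qgrf}, the copy is needed only when $i=j$. For $f\equiv1$ we have $K=(I-U)^{-2}$. The total error is
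\[
\mathcal E_f(m)=\E\|\widehat K-K\|_F^2=\sum_{i,j}\Var\widehat K_{ij}.
\]
We write $A\preceq B$ when $B-A$ is positive semidefinite.

\subsection{Laplacian kernels}

Suppose the edges have positive weights $W_{xy}$. Put $d_x=\sum_yW_{xy}$ and $D=\diag(d_x)$. By the \emph{Laplacian setting} we mean
\[
U=\gamma D^{-1/2}WD^{-1/2},\qquad P=D^{-1}W,\qquad 0<\gamma<\sqrt q,
\]
with $f$ in the class $\mathcal F=\{f: f(0)=1,\ 0\le f\le1\}$. Then $\|U\|_{\rm op}=\gamma$, and the load telescopes:
\begin{equation}\label{eq:load}
L_t=\theta^t\sqrt{d_i/d_{X_t}}\quad(t\le T),\qquad\theta=\gamma/q .
\end{equation}
Hence $\E L_t^2$ has order $(\gamma^2/q)^t$, and $\gamma<\sqrt q$ is just Eq.~\ref{eq:A} for $f\equiv1$.

Let $\widetilde L=I-D^{-1/2}WD^{-1/2}$. Taking $f\equiv1$ and $\gamma=\sigma^2/(1+\sigma^2)$ gives the $2$-regularised Laplacian kernel $(I+\sigma^2\widetilde L)^{-2}$, up to a scalar. Taking $f(t)=1/t!$ gives a diffusion kernel. The kernel estimation experiments of \citep{qgrf} use $\sigma=0.1$ and $p=\frac12$, so that $\theta<0.02$.

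\section{q-GRFs beyond antithetic termination}\label{sec:main}

We first recall the schemes of \citep{qgrf}. In an \emph{offset scheme}, the walkers are divided into independent ensembles and walker $k$ has a fixed offset $o_k$. At each step every ensemble draws a fresh uniform $u\in[0,1)$, and walker $k$ terminates if $(u+o_k)\bmod1<p$. Directions are independent. Let $\Delta_{kl}\in[0,\frac12]$ be the circular distance between $o_k$ and $o_l$. The scheme is \emph{antithetic} if $\Delta_{kl}\ge\min\{p,q\}$ for all distinct $k,l$ in the same ensemble. This covers both the antithetic pairs and the larger antithetic ensembles of \citep{qgrf}.

Our first coupling is built in two stages.

\begin{definition}[Rounded termination]
When $n$ walkers are alive, the number that survive the next step is $\lfloor qn\rfloor$ or $\lceil qn\rceil$, with mean $qn$. The survivors are a uniformly random subset of that size. Directions are independent.
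\end{definition}

\begin{definition}[Cohort walks]
Draw all the lengths by rounded termination. At each step, group the walkers that have to move into \emph{cohorts} with the same length, current node and current load. For a cohort of size $n$ at node $x$, cut $[0,1)$ into intervals of lengths $P_{xy}$, one for each neighbour $y$. Assign the members to the strata $[0,\frac1n),\dots,[\frac{n-1}n,1)$ by a uniformly random bijection. Each member draws an independent uniform point in its stratum and moves to the neighbour whose interval contains it. Different cohorts use independent randomness.
\end{definition}

The second coupling also coordinates walkers at different nodes.

\begin{definition}[Balanced walks]
At each step, give a living walker $k$ at node $x$ the probabilities $a_{ky}=qP_{xy}$ of moving to $y$, and $a_{k\dagger}=p$ of terminating. Choose all the outcomes together by dependent rounding \citep{gkps} of the matrix $(a_{ky})$, as described in Lemma~\ref{lem:round}. The number of arrivals at each node is then the floor or ceiling of its conditional mean.
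\end{definition}

All three schemes preserve the law of each walk, and none depends on $f$. We call a coupling \emph{causal} if, given the past of all $m$ walks, each living walker at $x$ terminates with probability $p$ and moves to $y$ with probability $qP_{xy}$. Balanced walks are causal. So are antithetic termination, repelling walks and their combination.

\textbf{Computational cost}: the expected number of steps is the same for every coupling. Cohort walks add a grouping and a shuffle at each step. A naive implementation of balanced walks uses $O(m^2\deg_{\max}^2)$ operations per time step and starting node, where $\deg_{\max}$ is the largest number of neighbours of a node.

\subsection{Theoretical results}

The first theorem contains Theorem 3.2 of \citep{qgrf} as its last inequality, with the smallness conditions removed.

\begin{theorem}[Cohort is better than antithetic, which is better than i.i.d.]\label{thm:chain}
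For every graph, every $U,P,f,p$ satisfying Eq.~\ref{eq:A}, every $m$, every antithetic scheme and all nodes $i,j$,
\[
\Var_{\rm cohort}\widehat K_{ij}\le\Var_{\rm rounded}\widehat K_{ij}\le\Var_{\rm antithetic}\widehat K_{ij}\le\Var_{\rm iid}\widehat K_{ij}.
\]
The matrices $C_i$ are ordered in the same way under $\preceq$. For $K=(I-U)^{-2}$, the last inequality is strict as soon as some ensemble has two walkers. Moreover, $m\Var_{\rm cohort}\widehat K_{ij}\to0$ as $m\to\infty$.
\end{theorem}

The method also makes Theorem 3.4 of \citep{qgrf} unconditional, and answers the question left open in \citep{repel}. In \emph{repelling walks}, $P$ is uniform on neighbours and terminations are independent. At every step the walkers at $x$ are split at random into blocks of size at most $\deg x$, and each block chooses neighbours uniformly without replacement.

\begin{proposition}[General offsets and repulsion]\label{prop:old}
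Assume Eq.~\ref{eq:A}.
\begin{enumerate}
\item[(i)] An offset scheme with all $\Delta_{kl}\ge pq$ has variance at most that of i.i.d.\ walks. For $f\equiv1$, pairs at distance $\Delta$ are strictly better than i.i.d.\ if $\Delta>pq$, and strictly worse if $\Delta<pq$.
\item[(ii)] If $U$ has nonnegative entries, then $\Var_{\rm repelling}\widehat K_{ij}\le\Var_{\rm iid}\widehat K_{ij}$ for every graph and all $f,p,m,i,j$.
\end{enumerate}
\end{proposition}

The earlier schemes, however, can gain only a constant factor.

\begin{theorem}[Beyond the Monte Carlo rate]\label{thm:rate}
In the Laplacian setting, fix a graph with $N\ge3$, $f\equiv1$ and $\gamma<q$. Cohort walks have $\mathcal E_f(m)=O(m^{-2}\log m)$. In contrast, $\mathcal E_f(m)=\Omega(1/m)$ in each of the following cases.
\begin{enumerate}
\item[(a)] The lengths are coupled arbitrarily, and given the lengths the walks are independent $P$-chains.
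\item[(b)] The lengths are drawn in i.i.d.\ blocks of fixed size and law, and given the lengths each walk is marginally a $P$-chain.
\end{enumerate}
\end{theorem}

Case (a) includes all offset schemes and $\sigma$-couplings. Case (b) includes repelling walks, with or without antithetic termination. Eq.~\ref{eq:explicit} gives a nonasymptotic bound for cohort walks.

We now identify the best attainable error. In the Laplacian setting, a walk from $i$ is at $y$ at time $t$ with probability $\pi_t(i,y)=q^t(P^t)_{iy}$. Define
\begin{gather*}
\xi_y(m)=\frac1{m^2}\sum_i\sum_{t\ge1}\theta^{2t}\frac{d_i}{d_y}\min\bigl\{1,\;m\,\pi_t(i,y)(1-\pi_t(i,y))\bigr\},\\
\Psi(m)=\sum_y\bigl(\xi_y(m)+\xi_y(m)^2\bigr).
\end{gather*}

\begin{theorem}[Balanced walks are optimal on every graph]\label{thm:opt}
In the Laplacian setting, the following hold for every graph and all $p,\gamma,m$.
\begin{enumerate}
\item[(i)] For every $f\in\mathcal F$, balanced walks satisfy $\mathcal E_f(m)\le4(1-\gamma)^{-4}\,\Psi(m)$.
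\item[(ii)] Choose any coupling of $n$ walkers for each $n=m,\dots,2m$. Then there is an $f\in\mathcal F$ for which their errors satisfy
\[
\frac1{m+1}\sum_{n=m}^{2m}\mathcal E_f(n)\ \ge\ 2^{-22}(1-\gamma)^4\,\Psi(m).
\]
\item[(iii)] If these couplings are causal, the bound in (ii) holds for $f\equiv1$, that is, for the $2$-regularised Laplacian kernel.
\end{enumerate}
\end{theorem}

The competitors may be designed with full knowledge of the graph. The constants do not involve the graph, $p$ or $m$. In the range $0<\sigma<1$ used in \citep{qgrf} we have $\gamma<\frac12$, so they are absolute.

\begin{corollary}[The optimal rate]\label{cor:rate}
For a fixed graph and fixed $p,\gamma$, as $m\to\infty$,
\[
\Psi(m)\asymp\begin{cases}m^{-2}&\text{if }\gamma<q,\\ m^{-2}\log m&\text{if }\gamma=q,\\ m^{-2\log\gamma/\log q}&\text{if }q<\gamma<\sqrt q.\end{cases}
\]
\end{corollary}

\subsubsection{Proof sketch}

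The variance of $\widehat K_{ij}$ is increasing in $C_i$ and $C_j$ under $\preceq$. It is therefore enough to study one feature, which avoids the sums over four walks in \citep{qgrf}. Revealing the walks step by step writes $C_i$ as a sum of covariances of martingale increments.

A termination rule affects the $t$th increment only through one scalar, the expected conditional variance of the number of survivors. Antithetic termination lowers every one of these scalars or leaves it unchanged, and rounding does at least as well. Once the lengths are fixed, the members of a cohort all sample the same function of the next node. Stratifying them cannot increase its variance, and it leaves a bounded error however large the cohort is.

Theorem~\ref{thm:opt} comes from integrality. The number of walkers at a given node and time is an integer with mean $m\pi$. On average over $m$, this forces a variance of order at least $\min\{1,m\pi(1-\pi)\}$. Dependent rounding introduces no more than this at each node and step. For the lower bound it remains to exclude cancellation between different times, which we do using either causality or a random choice of $f$.

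\section{Examples}\label{sec:examples}

Both examples take the Laplacian setting on a single edge, with $f\equiv1$ and $\gamma<q$. Thus $\Psi(m)\asymp m^{-2}$. If $n_t$ walkers are alive at time $t$, the two coordinates of $m\phi(i)$ are $\sum_{t\text{ even}}\theta^tn_t$ and $\sum_{t\text{ odd}}\theta^tn_t$.

\subsection{Exceptional numbers of walkers}

Let $p=\frac12$ and $m=2^k\ge2$. Lemma~\ref{lem:term} gives
\[
\tr C_i=\frac{1+\gamma^2}{2m(1-\gamma^2)^2}\sum_{t>t_0}(2\gamma^2)^t,
\]
where $t_0=0$ for i.i.d.\ walks, $t_0=1$ for antithetic pairs, and $t_0=k$ for all three new schemes. The new schemes halve the population exactly $k$ times, so their error is $o(m^{-2})$ along powers of two. The average over $n$ in Theorem~\ref{thm:opt} therefore cannot be dropped.

\subsection{A noncausal coupling tuned to one kernel}

Put $B=1+\theta^{-2}$ and, for large $m$, let $t_*$ be the largest $t$ with $mpq^t\ge2B$. Set $\varepsilon_{-1}=\varepsilon_0=0$. For $1\le t\le t_*$, round $mq^t-\theta^{-2}\varepsilon_{t-2}$ without bias to a neighbouring integer $n_t$, and call the rounding error $\varepsilon_t$. Then $\E n_t=mq^t$ and $|n_t-mq^t|<B$, so the $n_t$ are positive and decreasing. Choose survivors uniformly, and terminate independently after time $t_*$. This is a valid coupling.

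The errors telescope, since $\theta^t(n_t-mq^t)=\theta^t\varepsilon_t-\theta^{t-2}\varepsilon_{t-2}$. Only $O(1)$ walkers remain at time $t_*$, and their later deposits have size $O(\theta^{t_*})$. Hence $\tr C_i=O(\theta^{2t_*}m^{-2})$, and the error is $o(m^{-2})$ along all $m$. Causality therefore cannot be dropped from Theorem~\ref{thm:opt}(iii).

\section{Conclusion}

Antithetic termination improves on independent walks for the $2$-regularised Laplacian kernel whenever the features have finite variance. Cohort walks are at least as accurate in every entry and converge faster than the Monte Carlo rate. For Laplacian kernels, $\Psi(m)$ describes the limit of what coupling can achieve on each graph, in the sense of Theorem~\ref{thm:opt}, and balanced walks attain it.

\section{Broader impacts and limitations}

The results are theoretical and we report no experiments. Accuracy is measured \textbf{per walker}, and balanced walks cost more per step than independent ones. The constants in Theorem~\ref{thm:opt} are far apart and have not been optimised. Its lower bound concerns \textbf{couplings} of the standard estimator, and does not apply to methods such as \citep{rsri,grfpp}.

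The two main guarantees belong to \textbf{different schemes}. We do not claim that balanced walks dominate antithetic termination entry by entry, or that cohort walks dominate repelling walks at every fixed $m$. Whether one coupling can satisfy both Theorem~\ref{thm:chain} and Theorem~\ref{thm:opt}(i) is open.

\section{Relative contributions and acknowledgements}

Antithetic termination and the threshold $\Delta=pq$ are due to \citep{qgrf}. Spreading walkers at a node evenly over its neighbours appears in \citep{rotor,tokens,repel}, and stratifying an array of Markov chains appears in \citep{array}. Minimum-variance rounding of populations and stratified resampling are standard in particle filtering \citep{crisan,douc}. The procedure in Lemma~\ref{lem:round} is that of \citep{gkps}. The second example borrows error feedback from sigma-delta quantisation \citep{sigmadelta}. The contributions of this paper are the couplings assembled from these tools, the unconditional comparisons, and the matching bounds on each graph.

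\appendix
\section{Appendix: proofs}\label{app}

\subsection{From feature covariances to kernel variances}\label{app:basic}

Let $B_i=C_i+\mu_i\mu_i^\top$ and $S=\sum_iC_i$. Since $\phi$ and $\phi'$ are independent,
\begin{equation}\label{eq:var}
\Var\widehat K_{ij}=\tr(B_iB_j)-K_{ij}^2=\tr(C_iC_j)+\mu_j^\top C_i\mu_j+\mu_i^\top C_j\mu_i .
\end{equation}
Summing over $i,j$ and using $\sum_j\mu_j\mu_j^\top=M^2$ gives
\begin{equation}\label{eq:frob}
\mathcal E_f=\|S\|_F^2+2\tr(SM^2).
\end{equation}
For two couplings, the second marked by a tilde,
\begin{equation}\label{eq:diff}
\Var\widehat K_{ij}-\widetilde{\Var}\,\widehat K_{ij}=\tr\bigl((C_i-\widetilde C_i)B_j\bigr)+\tr\bigl((C_j-\widetilde C_j)\widetilde B_i\bigr).
\end{equation}
A product of two positive semidefinite matrices has nonnegative trace. So an ordering of the feature covariances implies the same ordering of the kernel variances.

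\paragraph{Integer variables.} Put $v(a)=(a-\lfloor a\rfloor)(\lfloor a\rfloor+1-a)\le\frac14$. If $Z$ is integer-valued with mean $a$, then $\E(Z-\lfloor a\rfloor)(Z-\lfloor a\rfloor-1)\ge0$. This rearranges to
\begin{equation}\label{eq:int}
\Var Z\ge v(a),\qquad\text{with equality if }Z\in\{\lfloor a\rfloor,\lceil a\rceil\}.
\end{equation}

\paragraph{Convergence.} Under Eq.~\ref{eq:A}, the series in $t$ defining $\phi(i)$ converges absolutely in $L^2$ for every coupling. Conditional expectations can thus be taken term by term, and the martingales below converge in $L^2$.

Conversely, let $f\equiv1$ and suppose that $\E\|\psi\|^2<\infty$ for every starting node. Let $\psi^-=\psi-L_Te_{X_T}$. Since $T$ is geometric, $\E\|\psi^-\|^2=q\E\|\psi\|^2$. Hence $p\sum_t\E L_t^2=\E L_T^2<\infty$. But $\E L_t^2=(Q^t\mathbf1)_i$, where $Q_{xy}=U_{xy}^2/(qP_{xy})$ on edges and $Q_{xy}=0$ elsewhere. So $Q^t\to0$, the decay is geometric, and Eq.~\ref{eq:A} holds.

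\subsection{On the ordering of the schemes (proof of Theorem~\ref{thm:chain} and Proposition~\ref{prop:old}(i))}\label{app:chain}

Fix the starting node $i$. Let $n_t$ be the number of walks of length at least $t$, and let $\mathcal H_t$ record the terminations in the first $t$ steps. Define
\[
b_t=\sum_{s\ge t}f(s)U^se_i,\qquad C^{\rm dir}=\E\Cov(\psi\mid T),\qquad\tau_t=\E\Var(n_t\mid\mathcal H_{t-1}).
\]
Of these, only $\tau_t$ depends on the coupling.

\begin{lemma}\label{lem:term}
For i.i.d.\ walks, offset schemes and rounded termination,
\[
C_i=\frac1mC^{\rm dir}+\frac1{m^2}\sum_{t\ge1}q^{-2t}\tau_t\,b_tb_t^\top .
\]
\end{lemma}

\begin{proof}
Condition on the lengths. The walks are then independent, so the expected conditional covariance is $C^{\rm dir}/m$. The conditional mean is $Z=\frac1m\sum_sf(s)q^{-s}n_sU^se_i$. Since $q^{-s}n_s$ is an $\mathcal H_s$-martingale,
\[
\E[Z\mid\mathcal H_t]-\E[Z\mid\mathcal H_{t-1}]=\frac{n_t-qn_{t-1}}{mq^t}\,b_t .
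\]
Adding the covariances of these orthogonal increments gives $\Cov Z$, which is the second term.
\end{proof}

\subsubsection{Antithetic against i.i.d.}

For i.i.d.\ walks, $\tau_t=mpq^t$. For two living walkers in one ensemble of an offset scheme, the survival indicators have covariance
\[
\kappa_{kl}=pq-\min\{p,q,\Delta_{kl}\}.
\]
Indeed, for $p\le\frac12$ their termination arcs overlap in length $(p-\Delta_{kl})_+$. For $p>\frac12$ the same computation applies to the survival arcs. Both walkers are alive at time $t-1$ with probability $(q^2+\kappa_{kl})^{t-1}$, where $0^0=1$. Summing over ordered pairs in a common ensemble,
\begin{equation}\label{eq:tau}
\tau_t=mpq^t+\sum_{k\ne l}\kappa_{kl}(q^2+\kappa_{kl})^{t-1}.
\end{equation}
The sign of $\kappa_{kl}$ is that of $pq-\Delta_{kl}$. Lemma~\ref{lem:term} therefore gives $C_i\preceq C_i^{\rm iid}$ when all $\Delta_{kl}\ge pq$, and the reverse order when all $\Delta_{kl}\le pq$. Antithetic schemes have $\Delta_{kl}>pq$.

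For strictness, let $f\equiv1$. Then $b_1=(I-U)^{-1}Ue_i\ne0$. Also $B_j^{\rm iid}$ is positive definite. To see this, suppose $w^\top\phi(j)=0$ almost surely. With positive probability all $m$ walks equal any prescribed walk, so $w^\top\psi=0$ for every walk from $j$. The walk of length zero gives $w_j=0$. Comparing any other walk with the walk one step shorter shows that $w$ vanishes at its endpoint. By connectedness, $w=0$.

Thus $b_1^\top B_j^{\rm iid}b_1>0$. Apply Eq.~\ref{eq:diff} with i.i.d.\ walks as the first coupling. All terms have the same sign, and the $t=1$ term of Eq.~\ref{eq:tau} makes a nonzero contribution. This proves the strict statements in Theorem~\ref{thm:chain} and Proposition~\ref{prop:old}(i).

\subsubsection{Rounded against antithetic}

Put $r=(1-2p)_+$ and $h(n)=npq-v(qn)$. Applying Eq.~\ref{eq:int} to a binomial variable shows that $h\ge0$.

In an antithetic scheme, $\kappa_{kl}=-\min\{p,q\}^2$ and $q^2+\kappa_{kl}=r$. So $\tau_t=mpq^t-gr^{t-1}$ for a constant $g\ge0$. Eq.~\ref{eq:int} gives $\tau_1\ge v(qm)$, which means $g\le h(m)$. Under rounded termination,
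\[
\tau_t=\E\,v(qn_{t-1})=mpq^t-\E\,h(n_{t-1}).
\]
By Lemma~\ref{lem:term}, it suffices to show that $\E\,h(n_t)\ge r^th(m)$ under rounded termination. This follows by induction from
\begin{equation}\label{eq:gain}
\E[h(n_t)\mid n_{t-1}=n]\ge r\,h(n).
\end{equation}

For $n\le1$ we have $h(n)=0$, so Eq.~\ref{eq:gain} is immediate. For $n\ge2$, let $J$ and $J'$ be independent copies of the set of survivors among the same $n$ walkers. By exchangeability and $\Var|J|=v(qn)$, any two survival indicators have covariance $\kappa=-h(n)/(n(n-1))$. Given $J$, the integer $|J\cap J'|$ has mean $q|J|$ and variance $|J|pq+\kappa|J|(|J|-1)$. Eq.~\ref{eq:int} now yields
\[
h(|J|)\ge-\kappa|J|(|J|-1).
\]
Taking expectations, $\E\,h(|J|)\ge h(n)\Pr(1,2\in J)$. The union bound gives $\Pr(1,2\in J)\ge r$, which proves Eq.~\ref{eq:gain}.

\subsubsection{Cohort against rounded}

The two schemes have the same law of lengths. In both, given the lengths and all earlier moves, each moving walker steps according to $P$. They therefore have the same conditional mean $Z$, and we need only compare the expected conditional covariances.

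Say that a walker has \emph{type} $\alpha=(t,\ell,x,\lambda)$, where $1\le t\le\ell$, if its length is $\ell$ and at time $t-1$ it is at $x$ with load $\lambda$. There are countably many types. Let $\nu_\alpha$ be the probability that a single walk has type $\alpha$. The walkers of type $\alpha$ form a cohort, whose size $n_\alpha$ has mean $m\nu_\alpha$. If such a walker moves to $y$, its expected deposit from time $t$ onwards is
\[
H_\alpha(y)=\lambda\frac{U_{xy}}{qP_{xy}}\sum_{s=0}^{\ell-t}f(t+s)q^{-s}U^se_y .
\]
Let $V_\alpha$ be the covariance of $H_\alpha(Y)$ for $Y\sim P_{x\cdot}$. Let $V_\alpha(n)$ be the covariance of the sum of $H_\alpha$ over a stratified cohort of size $n$. The law of total covariance gives
\begin{equation}\label{eq:strat}
V_\alpha(n)=\sum_{k=1}^n\Cov\bigl(H_\alpha(Y)\mid\text{stratum }k\bigr)\preceq nV_\alpha .
\end{equation}

Reveal the lengths, and then the moves one step at a time. The $t$th martingale increment of $m\phi(i)$ is the sum of the centred values of $H_\alpha$ over the moving walkers. Cohorts are conditionally independent, so
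\begin{equation}\label{eq:cohort}
C_i^{\rm cohort}=\frac1{m^2}\sum_\alpha\E\,V_\alpha(n_\alpha)+\frac1{m^2}\sum_{t\ge1}q^{-2t}\tau_t\,b_tb_t^\top,
\end{equation}
with $\tau_t$ as for rounded termination. The same decomposition for a single walk gives $C^{\rm dir}=\sum_\alpha\nu_\alpha V_\alpha$. Eq.~\ref{eq:strat} and Lemma~\ref{lem:term} now give $C_i^{\rm cohort}\preceq C_i^{\rm rounded}$.

\subsubsection{The $o(1/m)$ bound}

A stratum contained in one neighbour's interval contributes nothing to Eq.~\ref{eq:strat}. Each interval meets at most two strata that it does not contain. Bounding the variances on those strata by second moments,
\begin{equation}\label{eq:two}
\tr V_\alpha(n)\le\sum_{y\sim x}\min\{2,nP_{xy}\}\,\|H_\alpha(y)\|^2 .
\end{equation}
Multiply the trace of Eq.~\ref{eq:cohort} by $m$. Each term tends to zero, by Eq.~\ref{eq:two} and $\tau_t\le\frac14$. The terms are bounded by $\nu_\alpha\tr V_\alpha$ and $pq^{-t}\|b_t\|^2$ respectively, and these bounds sum to $\tr\Cov\psi<\infty$. Dominated convergence gives $m\tr C_i^{\rm cohort}\to0$. Eq.~\ref{eq:var} completes the proof. \qed

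\subsection{Repelling walks (proof of Proposition~\ref{prop:old}(ii))}

Put $G_t=\sum_{s\ge0}f(t+s)U^s$. The series converges because $U\neq0$ is symmetric and Eq.~\ref{eq:A} implies $\sum_s|f(s)|\|U\|_{\rm op}^s<\infty$.

Reveal step $t$ in two stages: first the terminations and blocks, then the moves. Consider a living walker $k$ at $x$. Its martingale increment at the first stage is
\[
\bigl(q^{-1}\mathbb I(k\text{ survives})-1\bigr)L^k_{t-1}G_tUe_x .
\]
These increments are conditionally independent across walkers. If $k$ survives, its increment at the second stage is $L^k_{t-1}(H(X_t^k)-\E H)$. Here $H(y)=U_{xy}G_te_y/(qP_{xy})$, and moments of $H$ refer to a uniform neighbour of $x$.

Different blocks are conditionally independent. Two survivors $k\ne l$ in one block sample without replacement, so the conditional cross-covariance of their increments is
\[
-\frac{L^k_{t-1}L^l_{t-1}}{\deg x-1}\Cov H\preceq0,
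\]
because the loads are nonnegative. Summing over the stages gives $\Cov(\psi_k,\psi_l)\preceq0$ for $k\ne l$. Hence $C_i\preceq\frac1m\Cov\psi=C_i^{\rm iid}$, and Eq.~\ref{eq:diff} applies. \qed

\subsection{Convergence rates (proof of Theorem~\ref{thm:rate})}

\paragraph{Upper bound.} By Eq.~\ref{eq:load}, a type is determined by $(t,\ell,x)$. Since $\theta<1$,
\[
\|H_\alpha(y)\|^2\le\frac{\theta^{2t}}{(1-\theta)^2}\frac{d_i}{d_y},\qquad q^{-2t}\|b_t\|^2\le\frac{\theta^{2t}}{(1-\theta)^2},\qquad\nu_\alpha\le pq^\ell .
\]
Let $\ell_0=\lceil p^{-1}\log m\rceil$, so that $mq^{\ell_0}\le1$. For fixed $t,x,y$, Jensen's inequality gives
\[
\sum_\ell\E\min\{2,n_\alpha P_{xy}\}\le\sum_{\ell\ge0}\min\{2,mpq^\ell\}\le2\ell_0+1 .
\]
Substituting into Eqs~\ref{eq:cohort} and~\ref{eq:two},
\begin{equation}\label{eq:explicit}
\tr C_i^{\rm cohort}\le\frac1{(1-\theta)^2m^2}\sum_{t\ge1}\theta^{2t}\Bigl[\frac14+(2\ell_0+1)\sum_{y:\,(P^t)_{iy}>0}\frac{d_i\deg y}{d_y}\Bigr].
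\end{equation}
This is $O(m^{-2}\log m)$, and Eq.~\ref{eq:frob} transfers the bound to $\mathcal E_f$.

\paragraph{Lower bounds.} Here $M=(I-U)^{-1}\succeq\frac12I$, so $\mathcal E_f\ge\frac12\tr C_i$ for each $i$.

In case (a), choose a node $i$ with at least two neighbours. Conditioning on the lengths gives
\[
C_i\succeq\frac1mC^{\rm dir}\succeq\frac{pq}m\Cov(\psi\mid T=1),
\]
and the last covariance is nonzero.

In case (b), let $w=D^{1/2}\mathbf1$, so that $Uw=\gamma w$. Then
\[
\E[w^\top\phi(i)\mid\text{lengths}]=\frac{\sqrt{d_i}}m\sum_{k=1}^m\sum_{s=0}^{T_k}\theta^s .
\]
The vector of lengths in a block has infinite support. By Dickson's lemma, any infinite subset of $\mathbb N^b$ contains two distinct vectors that are ordered coordinatewise. A block's contribution to the double sum is strictly increasing in each length, so it has positive variance. The blocks are i.i.d., and hence $w^\top C_iw=\Omega(1/m)$. \qed

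\subsection{On the optimality of balanced walks (proof of Theorem~\ref{thm:opt})}

\subsubsection{Two lemmas}

The first lemma uses the procedure of \citep{gkps}. We give the proof because we need the covariance bound.

\begin{lemma}[Dependent rounding]\label{lem:round}
Let $(a_{ky})$ be a finite matrix whose rows are probability vectors, with column sums $a_y$. There is a random $0$--$1$ matrix with mean $(a_{ky})$ and a single $1$ in each row, whose column sums $n(y)$ satisfy
\[
n(y)\in\{\lfloor a_y\rfloor,\lceil a_y\rceil\},\qquad\Cov\bigl((n(y))_y\bigr)\preceq2\diag(v(a_y)).
\]
\end{lemma}

\begin{proof}
Regard the entries in $(0,1)$ as the edges of a bipartite graph between rows and columns. While an edge remains, select a cycle if there is one, and otherwise a path joining two leaves. No row is a leaf, because its sum is an integer. So a selected path joins two columns and has even length.

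Add $+\varepsilon$ and $-\varepsilon$ alternately along the selected edges. Here $\varepsilon$ takes the two extreme values that keep all entries in $[0,1]$, with probabilities chosen to give mean zero. Each move preserves the row sums and removes an edge. The procedure thus ends after a bounded number of moves, and the matrix evolves as a martingale.

A column sum changes only when that column has exactly one fractional entry. Just before its first change it equals $a_y$, and afterwards only that entry varies. Hence $n(y)\in\{\lfloor a_y\rfloor,\lceil a_y\rceil\}$ and $\Var n(y)=v(a_y)$.

Each increment $\zeta$ of the vector of column sums has at most two nonzero coordinates. By Cauchy--Schwarz, $\zeta\zeta^\top\preceq2\diag(\zeta_y^2)$. Taking expectations and summing over the orthogonal increments proves the covariance bound.
\end{proof}

\begin{lemma}[Averaged integrality]\label{lem:avg}
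For $\pi\in[0,1]$ and $m\ge1$,
\[
\frac1{m+1}\sum_{n=m}^{2m}v(n\pi)\ge\frac1{32}\min\{1,m\pi(1-\pi)\}.
\]
\end{lemma}

\begin{proof}
The function $v$ is even and $1$-periodic, so we may assume $\pi\le\frac12$. It is also subadditive: for $a,b\in[0,1)$, the difference $v(a)+v(b)-v(a+b)$ equals $2ab$ if $a+b<1$, and $2(1-a)(1-b)$ otherwise.

Let $k$ be the largest integer in $[1,(m+1)/2]$ with $k\pi\le\frac12$. Either $k\ge m/2$, or $(k+1)\pi>\frac12$ and so $k\pi>\frac14$. In both cases
\[
v(k\pi)\ge\tfrac12k\pi\ge\tfrac18\min\{1,m\pi\}.
\]
Now sum $v(k\pi)\le v((n+k)\pi)+v(n\pi)$ over $n=m,\dots,2m-k$. There are at least $(m+1)/2$ terms, so the average in the statement is at least $v(k\pi)/4$.
\end{proof}

\subsubsection{Decomposing the error}

For walks from $i$, let $n_t(y)$ count the walkers at $y$ at time $t$. Define $z_t\in\mathbb R^N$ by
\[
z_t(y)=\frac{\theta^t}m\sqrt{\frac{d_i}{d_y}}\;n_t(y),
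\]
suppressing the dependence on $i$. By Eq.~\ref{eq:load}, $\phi(i)=\sum_tf(t)z_t$. Also $\sum_t(\E\|z_t\|^2)^{1/2}<\infty$, which justifies the rearrangements below. Put
\[
R=\sum_i\sum_{t\ge1}\Cov z_t .
\]

For a causal coupling, the vectors $\delta_t=z_t-Uz_{t-1}$ are martingale differences. With $G_t=\sum_{s\ge0}f(t+s)U^s$ as before,
\[
z_t-U^te_i=\sum_{s=1}^tU^{t-s}\delta_s,\qquad\phi(i)-\mu_i=\sum_{t\ge1}G_t\delta_t .
\]
Let $\Gamma_t=\sum_i\Cov\delta_t$ and $\Gamma=\sum_{t\ge1}\Gamma_t$. Orthogonality gives, for causal couplings,
\begin{equation}\label{eq:SR}
S=\sum_{t\ge1}G_t\Gamma_tG_t,\qquad R=\sum_{s\ge0}U^s\Gamma U^s .
\end{equation}
Below, $\|\cdot\|_\circ$ denotes either the trace norm or the Frobenius norm. Both are monotone on positive semidefinite matrices, and both satisfy $\|ABA\|_\circ\le\|A\|_{\rm op}^2\|B\|_\circ$.

\subsubsection{Part (i): the upper bound}

Given the past, $n_t(y)$ has some mean $a_y\in[0,m]$, and $\E a_y=m\pi_t(i,y)$. Applying Eq.~\ref{eq:int} to a binomial variable shows that $v(a)\le\min\{1,a(1-a/m)\}$ on $[0,m]$. The right-hand side is concave in $a$, so
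\[
\E\,v(a_y)\le\min\{1,m\pi_t(i,y)(1-\pi_t(i,y))\}.
\]
Apply Lemma~\ref{lem:round}, discard the column $\dagger$, rescale from $n_t$ to $z_t$, and sum over $i$ and $t$. This gives $\Gamma\preceq2\diag(\xi_y(m))$.

Since $|f|\le1$, Cauchy--Schwarz gives, for every vector $w$,
\[
\|\Gamma_t^{1/2}G_tw\|^2\le\frac1{1-\gamma}\sum_{s\ge0}\gamma^{-s}\|\Gamma_t^{1/2}U^sw\|^2 .
\]
Summing over $t$ yields $S\preceq(1-\gamma)^{-1}\sum_s\gamma^{-s}U^s\Gamma U^s$. Hence $\|S\|_\circ\le(1-\gamma)^{-2}\|\Gamma\|_\circ$. Finally $\|M\|_{\rm op}\le(1-\gamma)^{-1}$, so Eq.~\ref{eq:frob} gives
\[
\mathcal E_f(m)\le\frac4{(1-\gamma)^4}\Bigl(\sum_y\xi_y(m)^2+\sum_y\xi_y(m)\Bigr).
\]

\subsubsection{Parts (ii) and (iii): the lower bounds}

Write $R^{(n)}$ for the matrix $R$ of the coupling with $n$ walkers. By Eq.~\ref{eq:int},
\[
R^{(n)}_{yy}\ge\frac1{n^2}\sum_i\sum_{t\ge1}\theta^{2t}\frac{d_i}{d_y}\,v\bigl(n\pi_t(i,y)\bigr).
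\]
Since $n\le2m$, Lemma~\ref{lem:avg} shows that the average of $R^{(n)}_{yy}$ over $n=m,\dots,2m$ is at least $2^{-7}\xi_y(m)$. By Jensen's inequality, the average of its square is at least $2^{-14}\xi_y(m)^2$. Therefore
\begin{equation}\label{eq:Rlow}
\frac1{m+1}\sum_{n=m}^{2m}\bigl(\|R^{(n)}\|_F^2+\tr R^{(n)}\bigr)\ge2^{-14}\Psi(m).
\end{equation}
It remains to compare $\mathcal E_f$ with $R$ for each $n$. Put $\eta=(1-\gamma)/4$.

\paragraph{Arbitrary couplings.} Let $f(0)=1$, and let $f(1),f(2),\dots$ be independent and uniform on $\{0,2\eta\}$. Then $f\in\mathcal F$ and
\[
M\succeq\Bigl(1-\frac{2\eta\gamma}{1-\gamma}\Bigr)I\succeq\tfrac12I .
\]
The matrix $S_f=\sum_i\Cov(\sum_tf(t)z_t)$ is quadratic in $f$, and $\Var f(t)=\eta^2$ for $t\ge1$. So
\[
\E_fS_f=S_{\E f}+\eta^2R\succeq\eta^2R .
\]
By Eq.~\ref{eq:frob} and Jensen's inequality,
\[
\E_f\,\mathcal E_f\ge\|\E_fS_f\|_F^2+\tfrac12\tr\E_fS_f\ge\eta^4\bigl(\|R\|_F^2+\tr R\bigr).
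\]
Average over $n$, and use Eq.~\ref{eq:Rlow} and $\eta^4=2^{-8}(1-\gamma)^4$. The bound in (ii) holds in expectation over $f$, and hence for some $f\in\mathcal F$.

\paragraph{Causal couplings.} Let $f\equiv1$, so that $G_t=M=(I-U)^{-1}\succeq\frac12I$. By Eq.~\ref{eq:SR}, $\Gamma=(I-U)S(I-U)$ and
\[
\|R\|_\circ\le\frac{\|\Gamma\|_\circ}{1-\gamma^2}\le\frac{1+\gamma}{1-\gamma}\|S\|_\circ\le\eta^{-2}\|S\|_\circ .
\]
Eq.~\ref{eq:frob} again gives $\mathcal E_f\ge\eta^4(\|R\|_F^2+\tr R)$. Eq.~\ref{eq:Rlow} now proves (iii). \qed

\subsection{The optimal rate (proof of Corollary~\ref{cor:rate})}

For $t\ge1$ we have $\pi_t(i,y)\le q^t$ and $1-\pi_t(i,y)\ge p$. For each $i$ and $t$, some $y$ has $\pi_t(i,y)\ge q^t/N$. On a fixed graph it follows that
\[
\sum_y\xi_y(m)\asymp\frac1{m^2}\sum_{t\ge1}\theta^{2t}\min\{1,mq^t\}.
\]
Split the sum at $t_0=\log m/\log(1/q)$. Since $\theta^2q<1$, the terms with $t>t_0$ sum to order $\theta^{2t_0}$. The remaining terms sum to order $1$, $\log m$ or $\theta^{2t_0}$, according as $\theta<1$, $\theta=1$ or $\theta>1$. Moreover,
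\[
m^{-2}\theta^{2t_0}=\gamma^{2t_0}=m^{-2\log\gamma/\log q}.
\]
In every case $\xi_y(m)\to0$, so the squares in $\Psi$ do not affect its order. \qed

\end{document}
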